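\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{eqproblem}{Equivalence Problem}
\newtheorem*{minproblem}{Minimisation Problem}

\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\newcommand{\LTLnn}{\ensuremath{\mathrm{LTL}_{\setminus\circ}}}
\newcommand{\until}{\mathbin{\mathsf{U}}}
\newcommand{\wuntil}{\mathbin{\mathsf{W}}}
\newcommand{\EU}{E_{\mathsf{U}}}
\newcommand{\EW}{E_{\mathsf{W}}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\BB}{\mathcal{B}}
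\newcommand{\SigmaTwo}{\ensuremath{\Sigma_2^p}}
\DeclareMathOperator{\Post}{Post}
\DeclareMathOperator{\Pre}{Pre}
\DeclareMathOperator{\Ring}{Ring}

\title{Robust Stutter Bisimilarity of Finite Systems is coNP-Complete,\\
and Transition Minimisation is \SigmaTwo-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust stutter bisimulation reduces a control system with disturbance without changing which next-free linear temporal logic specifications can be enforced. It combines stutter bisimulation with alternating bisimulation, each of which is computable in polynomial time and has a quotient no larger than the original system. This paper determines what the combination costs for explicitly given, finite, deadlock-free systems. Bisimilarity is coNP-complete, even if every control input has at most two outcomes. Every bisimilar system with the least number of states can be exponentially larger than the original, and deciding whether some bisimilar system meets a given bound on the number of transitions is \SigmaTwo-complete. With $k$ inputs per state and $d$ outcomes per input, a new search for splitters computes the relation in time $d^k$ times a polynomial, and in polynomial time for each fixed~$k$. Under the strong exponential time hypothesis, the base~$d$ cannot be lowered, and neither can the base of the $2^n$ bound for exhaustive search on $n$ states. Lastly, for co-safe specifications, a sound and complete abstraction that is at least as coarse, and never larger than the system, is constructed in polynomial time.
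\end{abstract}

\section{Introduction}

Controllers for safety-critical systems can be computed automatically from a model of the plant and a specification in \emph{Linear Temporal Logic} (LTL, \citealt{BK08}). As this computation is expensive, the model is usually first replaced by an \emph{abstraction}, which can then serve many specifications. The replacement pays off if the abstraction is small and can be found quickly.

The classical equivalences do well in both respects. \emph{Bisimulation} is computed by partition refinement in time $O(m\log n)$ on a system with $n$ states and $m$ transitions \citep{PT87}. \emph{Stutter bisimulation}, which is adequate for LTL without the next operator (\LTLnn), was shown to be computable in time $O(nm)$ by \citet{GV90} and in time $O(m\log n)$ by \citet{GJKW17}. \emph{Alternating} simulation and bisimulation separate the choices of a controller from those of a disturbance, and they too are computable in polynomial time \citep{AHKV98}. For alternating simulation equivalence, \citet{GMM22} even minimise the numbers of states and transitions simultaneously in polynomial time. For turn-based games, \emph{governed stuttering bisimulation} accounts for both stuttering and two players, and it remains polynomial \citep{CKW12,CKW18}.

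\citet{KMMF22} introduce \emph{robust stutter bisimulation} for systems where controller and disturbance both act in every step. They prove that it preserves the existence of controllers for all \LTLnn\ specifications. Their algorithm tests every union of equivalence classes as a possible target, and their quotient has a transition label for every enforceable target. Both are exponential in the number of classes. They point out that many of the tests and labels are implied by others, and leave an efficient implementation as future work. The results above suggest that removing this redundancy should give a polynomial algorithm and a small quotient.

This paper asks whether the exponential cost belongs to that construction or to the relation itself, and finds that it belongs to the relation. The following is shown for finite deadlock-free systems.
\begin{itemize}
\item Robust stutter bisimilarity is coNP-complete, already with two outcomes per input. Every coarser equivalence that preserves \LTLnn\ synthesis is coNP-hard (Theorem~\ref{thm:conp}).
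\item With at most $k$ inputs per state and $d$ outcomes per input, the relation can be computed in time $d^k m^{O(1)}$ and in time $O(m^{k+2})$ (Theorem~\ref{thm:algorithm}). The strong exponential time hypothesis excludes the running times $(d-\varepsilon)^k m^{O(1)}$, $O(m^{k-\varepsilon})$, and $(2-\varepsilon)^n m^{O(1)}$ (Theorem~\ref{thm:seth}).
\item Minimising the number of states can turn $O(n)$ transitions into $(2-\varepsilon)^n$, however the abstraction is built (Theorem~\ref{thm:size}). Minimising the number of transitions is \SigmaTwo-complete (Theorem~\ref{thm:min}). Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time method that preserves \LTLnn\ synthesis stays within a polynomial of this minimum (Theorem~\ref{thm:gap}).
\end{itemize}
The difficulty is traced to the weak until formulas in the definition of the relation. This leads to two further tractable cases, one of which covers the robot dynamics considered by \citet{KMMF22}.

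A coNP-complete bisimulation on finite models is known for interval Markov decision processes \citep{HHSSTW16}. There, a single transition already describes a polytope that may have exponentially many vertices. Here all transitions are explicit and comparing single steps is easy, so the hardness arises from stuttering. The main observation is that a cycle within one equivalence class evaluates a monotone Boolean formula of depth three, and that every bisimilar system must contain such a formula for the same function. Several encodings used to exploit this observation come from Boolean complexity theory and are credited where they appear.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:problems} states the two problems studied. Section~\ref{sec:splitters} gives the algorithm. Section~\ref{sec:rings} introduces the systems behind the lower bounds of Sections \ref{sec:decide} and~\ref{sec:size}. Section~\ref{sec:tractable} treats the two tractable cases, and Section~\ref{sec:conclusions} concludes. The proofs are collected in the appendices.

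\section{Preliminaries}\label{sec:prelim}

\subsection{Transition systems and controllers}

A \emph{transition system} $G=\langle S,\Sigma,\delta,S^\circ,AP,L\rangle$ consists of states~$S$, inputs~$\Sigma$, transitions $\delta\subseteq S\times\Sigma\times S$, initial states $S^\circ\subseteq S$, and a labelling $L\colon S\to 2^{AP}$ by atomic propositions. The \emph{outcomes} of an input~$\sigma$ at a state~$s$ form the set $\Post(s,\sigma)=\{t\mid(s,\sigma,t)\in\delta\}$. The \emph{inputs of~$s$} are $\Sigma(s)=\{\sigma\mid\Post(s,\sigma)\neq\emptyset\}$. For $Z\subseteq S$, let
\[
\Pre(Z)=\{\,s\in S\mid \Post(s,\sigma)\subseteq Z\text{ for some }\sigma\in\Sigma(s)\,\}.
\]
All systems in this paper are \emph{deadlock-free}, i.e., $\Sigma(s)\neq\emptyset$ for every~$s$. Unless stated otherwise they are finite and given by listing their transitions and labels. Their size is measured by
\[
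n=|S|,\qquad m=|\delta|\geq n,\qquad k=\max_s|\Sigma(s)|,\qquad d=\max_{s,\sigma}|\Post(s,\sigma)|.
\]
Upper bounds on running time do not count the initial grouping of states by label.

A \emph{controller} selects an input of the current state depending on the states visited so far, after which the disturbance selects one of the outcomes. The resulting state sequences are \emph{permitted} by the controller. A formula is \emph{enforceable from~$s$} if, for some controller, it holds on all permitted infinite sequences starting at~$s$. It is \emph{enforceable on~$G$} if it is enforceable from every initial state. Controllers that allow several inputs at a time enforce nothing more.

Formulas of \LTLnn\ are built from propositions, Boolean connectives, and the until operator~$\until$. The weak until $\psi\wuntil\theta$ holds if $\psi\until\theta$ holds or $\psi$ holds forever. Sets of states may be used as propositions. An \LTLnn\ formula has the same truth value on \emph{stutter equivalent} infinite label sequences, i.e., sequences that differ only by finite repetitions of labels \citep{BK08}.

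\subsection{Robust stutter bisimulation}

The notions in this subsection are due to \citet{KMMF22}. For disjoint $P,T\subseteq S$, let $\EU(P,T)$ and $\EW(P,T)$ be the sets of states \emph{in~$P$} from which $P\until T$ and $P\wuntil T$, respectively, are enforceable. Given an equivalence relation~$\RR$ on~$S$, a \emph{superblock} is a union of classes of~$\RR$, and $[Z]$ denotes the smallest superblock containing~$Z$.

\begin{definition}
Let $P$ be a class of~$\RR$, and let $T$ be a superblock disjoint from~$P$. The formula $P\until T$ is a \emph{splitter} of~$\RR$ if $\emptyset\neq\EU(P,T)\neq P$, and $P\wuntil T$ is a splitter if $\emptyset\neq\EW(P,T)\neq P$. The relation~$\RR$ is a \emph{robust stutter bisimulation} if it relates only equally labelled states and has no splitter.
\end{definition}

States related by some robust stutter bisimulation are called \emph{bisimilar}, written $s\approx t$. Two systems are bisimilar, $G\approx H$, if in their disjoint union each initial state of either is bisimilar to an initial state of the other. \emph{Refining} by a splitter divides~$P$ into the states from which the splitter is enforceable and the rest.

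\begin{theorem}[{\citealt{KMMF22}}]\label{thm:known}
\leavevmode
\begin{enumerate}
\item The sets $T\cup\EU(P,T)$ and $T\cup\EW(P,T)$ are the least and greatest fixpoints of $Z\mapsto T\cup(P\cap\Pre(Z))$. This also holds for infinite systems.
\item The relation~$\approx$ is a robust stutter bisimulation. If an equivalence relation contains~$\approx$, then so does its refinement by any splitter.
\item The same \LTLnn\ formulas are enforceable from bisimilar states.
\end{enumerate}
\end{theorem}

By~(i), both sets can be computed in time $O(m)$ by the usual backward propagation for reachability games, and
\begin{equation}\label{eq:coind}
Z\subseteq P\cap\Pre(Z\cup T)\quad\text{implies}\quad Z\subseteq\EW(P,T).
\end{equation}
By~(ii), starting from the partition by labels and refining while there is a splitter yields~$\approx$ after fewer than $n$ refinements. Trying all superblocks in each round takes time $O(2^n n^2m)$ in total.

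The states of the \emph{quotient} $G/{\approx}$ are the classes of~$\approx$. Each formula $P\until T$ or $P\wuntil T$ enforceable from a class~$P$ is an input of~$P$. Its outcomes are the classes in~$T$, and for a weak until also $P$ itself. The quotient is bisimilar to~$G$ \citep{KMMF22}.

\section{The cost of abstraction}\label{sec:problems}

Abstraction has two steps: finding out which states are equivalent, and writing down an equivalent system. Each is captured by a decision problem that does not depend on a particular algorithm or quotient construction.

\begin{eqproblem}
Given a transition system and two of its states $s$ and~$t$, decide whether $s\approx t$.
\end{eqproblem}

\begin{minproblem}
Given a transition system~$G$ and an integer~$B$, decide whether there is a system $H\approx G$ over the same propositions that has at most $B$ transitions.
\end{minproblem}

The Minimisation Problem counts transitions because their number bounds the numbers of states and inputs, and so measures the game graph handed to a synthesis algorithm. Some of the lower bounds also apply beyond bisimulation. For this purpose, $H$ is called an \emph{exact abstraction} of~$G$ if the same \LTLnn\ formulas are enforceable on $G$ and on~$H$.

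\section{Finding splitters}\label{sec:splitters}

A splitter must be enforceable from some state of a class and fail from another. For each kind of formula, one of these two conditions can be read off single transitions.

\begin{lemma}\label{lem:local}
Let $P$ and~$T$ be disjoint sets of states of a possibly infinite system. Then
\begin{enumerate}
\item $\EU(P,T)\neq\emptyset$ if and only if $P\cap\Pre(T)\neq\emptyset$;
\item $\EW(P,T)\neq P$ if and only if $P\not\subseteq\Pre(P\cup T)$.
\end{enumerate}
\end{lemma}

Condition~(i) is witnessed by a single input. Condition~(ii) is witnessed by a state together with an unfavourable outcome for \emph{each} of its inputs. This suggests the following formulas to test.

\begin{definition}\label{def:candidate}
Let $P$ be a class of an equivalence relation~$\RR$, and let $s\in P$. The \emph{candidates} at~$s$ are the formulas
\begin{enumerate}
\item $P\until[\Post(s,\sigma)]$, where $\sigma\in\Sigma(s)$ and $\Post(s,\sigma)\cap P=\emptyset$;
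\item $P\wuntil\bigl(S\setminus(P\cup[\{t_\sigma\mid\sigma\in\Sigma(s)\}])\bigr)$, where $t_\sigma\in\Post(s,\sigma)\setminus P$ for every $\sigma\in\Sigma(s)$.
\end{enumerate}
\end{definition}

There are at most $m$ candidates of the first kind, and the number of the second kind is at most
\[
\tau=\sum_{s\in S}\ \prod_{\sigma\in\Sigma(s)}|\Post(s,\sigma)|\ \leq\ \min\{nd^k,\,m^k\}.
\]

\begin{theorem}\label{thm:algorithm}
If $\RR$ has a splitter, then it has a splitter with the same temporal operator that is a candidate. Partition refinement that tests only candidates computes~$\approx$ in time $O(nm(m+\tau))$.
\end{theorem}

The relation is thus computable in polynomial time for any fixed number of inputs, however large the disturbance. The bound also accounts for the earlier polynomial results. In a system without control, a system without disturbance, or a turn-based game, each state has either a single input or only inputs with a single outcome, and then $\tau\leq m$.

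\section{Ring systems}\label{sec:rings}

All lower bounds are based on systems where the disturbance can drive the state around a cycle. At each position, the controller decides which ways of leaving the cycle it is prepared to risk.

A family $\FF$ of subsets of a finite set~$X$ is identified with a monotone formula in disjunctive normal form (DNF): for $T\subseteq X$, let $\FF(T)$ be true if $D\subseteq T$ for some $D\in\FF$.

\begin{definition}\label{def:ring}
Let $\FF_1,\dots,\FF_r$ and~$\BB$ be families of subsets of~$X$, where $r\geq1$, $\emptyset\notin\BB$, and each $\FF_j\cup\BB$ is nonempty. The \emph{ring system} $\Ring(\FF_1,\dots,\FF_r;\BB)$ has the following states.
\begin{itemize}
\item Each $x\in X$ is an \emph{exit}, with label~$\{x\}$ and a selfloop as its only transition.
\item The \emph{ring states} $c_1,\dots,c_r$ have label~$\{a\}$, where $a\notin X$. The state~$c_j$ has an input with outcomes $D\cup\{c_{j+1}\}$ for each $D\in\FF_j$, where $c_{r+1}=c_1$, and an input with outcomes~$D$ for each $D\in\BB$.
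\end{itemize}
The initial state is~$c_1$. The \emph{exit function} of the ring system is
\[
f(T)=\BB(T)\lor\bigl(\FF_1(T)\land\dots\land\FF_r(T)\bigr),\qquad T\subseteq X.
\]
\end{definition}

\begin{proposition}\label{prop:ring}
Let a transition system contain one or more ring systems with the same $X$ and~$\BB$, with no additional transitions from their states. The rings may share exits or have separate copies of them.
\begin{enumerate}
\item From a state of a ring with exit function~$f$, the formula $a\wuntil\bigvee_{x\in T}x$ is enforceable if and only if $f(T)$ is true.
\item If all the rings have the same exit function, then merging all ring states into one class, merging the copies of each exit, and leaving all other states separate gives a robust stutter bisimulation.
\end{enumerate}
\end{proposition}

Lower bounds on size need a converse that applies to arbitrary bisimilar systems, which need not be rings or quotients.

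\begin{proposition}\label{prop:normal}
Let $G=\Ring(\FF_1,\dots,\FF_r;\emptyset)$ have an exit function~$f$ that depends on every $x\in X$, and let $H\approx G$. Then there are families $\GG_1,\dots,\GG_q$ with $q\geq1$ and $f=\GG_1\land\dots\land\GG_q$ such that
\begin{enumerate}
\item $H$ has at least $|X|+q$ states;
\item for each~$i$, some state of~$H$ has at least $|\GG_i|$ inputs;
\item $H$ has at least $|X|+\sum_{i}\sum_{D\in\GG_i}|D|$ transitions.
\end{enumerate}
\end{proposition}

\section{Deciding robust stutter bisimilarity}\label{sec:decide}

By Proposition~\ref{prop:ring}, comparing two rings amounts to comparing two monotone formulas. Negation can be removed by treating literals as independent variables, as is standard for equivalence problems of monotone formulas \citep[see][]{BHR84}.

\begin{definition}\label{def:Gphi}
Let $\phi$ be a formula in conjunctive normal form (CNF) with clauses $C_1,\dots,C_r$. Let $X$ be the set of literals over its variables, let $\FF_j=\{\{\ell\}\mid\ell\in C_j\}$, and let $\BB$ consist of the pairs $\{v,\bar v\}$ of complementary literals. The system~$G_\phi$ consists of $\Ring(\FF_1,\dots,\FF_r;\BB)$ and $\Ring(\emptyset;\BB)$ with shared exits. The only ring state of the latter is called~$z$.
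\end{definition}

\begin{example}
Let $\phi=(u\lor v)\land(\bar u\lor\bar v)$. The partition of~$G_\phi$ by labels has the class $P=\{c_1,c_2,z\}$ and four exits, so there are 32 formulas to test from~$P$. A target that contains a complementary pair can be reached in one step from all of~$P$. For any other target~$T$, the formula $P\until T$ fails from all of~$P$, and $P\wuntil T$ fails from~$z$. From $c_1$ and~$c_2$, this weak until is enforceable exactly if $T$ meets both clauses. Hence there are two splitters, $P\wuntil\{u,\bar v\}$ and $P\wuntil\{\bar u,v\}$, and they correspond to the satisfying assignments of~$\phi$.
\end{example}

\begin{theorem}\label{thm:conp}
The following statements hold in general and also for systems with $d\leq2$.
\begin{enumerate}
\item The Equivalence Problem is coNP-complete. So is the problem of deciding whether a given equivalence relation is a robust stutter bisimulation.
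\item Let $\sim$ be any notion of state equivalence that contains~$\approx$ and preserves enforceability of the formulas $p_0\wuntil(p_1\lor\dots\lor p_j)$, where the $p_i$ are propositions. Then deciding~$\sim$ is coNP-hard.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:algorithm}, this classifies all restrictions by constant bounds on $k$ and~$d$. The Equivalence Problem is in P if $k$ is bounded or $d=1$, and it is coNP-complete otherwise. Moreover, unless $\mathrm{NP}=\mathrm{coNP}$, bisimilarity has no certificates of polynomial size that can be checked in polynomial time.

Sharper bounds follow from the \emph{strong exponential time hypothesis} (SETH, \citealt{IP01}). It states that there is no $\gamma<2$ such that, for every fixed~$K$, satisfiability of CNF formulas with $\nu$ variables and at most $K$ literals per clause is decidable in time $\gamma^\nu\nu^{O(1)}$.

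\begin{theorem}\label{thm:seth}
Let $0<\varepsilon<1$. If SETH holds, then the Equivalence Problem cannot be solved
\begin{enumerate}
\item in time $(2-\varepsilon)^n m^{O(1)}$;
\item in time $(d-\varepsilon)^k m^{O(1)}$ on systems with at most $d$ outcomes per input, for any fixed $d\geq2$;
\item in time $O(m^{k-\varepsilon})$ on systems with at most $k$ inputs per state, for any fixed $k\geq2$.
\end{enumerate}
\end{theorem}

Under SETH, therefore, no way of skipping implied formulas improves the worst-case base of the exhaustive search of \citet{KMMF22}, and the base~$d$ in Theorem~\ref{thm:algorithm} is optimal. Two inputs already exclude the almost linear running time available for stutter bisimulation.

\section{The size of abstractions}\label{sec:size}

Merging the states of a ring multiplies out the conjunction in its exit function. The next result shows that this growth is unavoidable, even for systems whose classes can be found in polynomial time. It needs no complexity assumption.

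\begin{theorem}\label{thm:size}
\leavevmode
\begin{enumerate}
\item For every $0<\varepsilon<1$ there are systems~$G$ with arbitrarily many states~$n$, and with $k$ and~$d$ depending only on~$\varepsilon$, such that every $H\approx G$ with the least number of states has a state with at least $(2-\varepsilon)^n$ inputs.
\item For every $r\geq1$ there is a system~$G$ with $3r$ states, $6r$ transitions, and $k=d=2$ such that, for $1\leq q\leq r$, every $H\approx G$ with at most $2r+q$ states has a state with at least $2^{\lceil r/q\rceil}$ inputs. This bound is attained.
\end{enumerate}
\end{theorem}

The bound in~(i) applies to the quotient $G/{\approx}$, also after deleting any inputs whose removal preserves bisimilarity. By~(ii), it can be necessary to keep bisimilar states apart in order to obtain a small abstraction. Finding the best compromise is complete for the second level of the polynomial hierarchy.

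\begin{theorem}\label{thm:min}
The Minimisation Problem is \SigmaTwo-complete under polynomial-time many-one reductions.
\end{theorem}

The proof starts from DNF minimisation \citep{Uma01}. It borrows from \citet{BU11} the idea of giving a variable so much weight that a small formula can afford only one occurrence of it. Here, two such variables are used to force a DNF for a given function into the inputs of a single state of~$H$.

The last lower bound shows that it does not help to settle for a rough approximation, or to replace bisimulation by another exact method.

\begin{theorem}\label{thm:gap}
For every $0<\varepsilon<1$ it is NP-hard to distinguish the following cases for a system~$G$ with $m$ transitions and $d\leq2$:
\begin{enumerate}
\item some $H\approx G$ has at most $m^\varepsilon$ transitions;
\item every exact abstraction of~$G$ has at least $m/4$ states.
\end{enumerate}
Hence, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm always returns an exact abstraction whose number of states is polynomially bounded in the least number of transitions of a bisimilar system.
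\end{theorem}

\section{Two tractable cases}\label{sec:tractable}

The lower bounds use two features: the controller can be forced to move on within a class, and staying in a class forever can be an acceptable result. This section removes each of them in turn, without bounding $k$ or~$d$.

\subsection{Systems that can hold their position}

\begin{definition}
A possibly infinite transition system is \emph{holding} if $\Post(s,\sigma)\subseteq\Pre(\Post(s,\sigma))$ for all states~$s$ and all $\sigma\in\Sigma(s)$.
\end{definition}

\begin{example}
The robot of \citet{KMMF22} moves from $x$ to $x+u+w$, with input $u\in[-0.6,0.6]^2$ and disturbance $w\in[-0.3,0.3]^2$. Let all positions outside the free space be represented by one absorbing state. At a free outcome $x+u+w$, the input $-w$ has the same outcomes as $u$ had at~$x$. Therefore this system is holding.
\end{example}

\begin{proposition}\label{prop:holding}
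In a holding system, if an equivalence relation has a splitter from a class~$P$, then it has one with target $[\Post(s,\sigma)]\setminus P$ for some $s\in P$ and $\sigma\in\Sigma(s)$. Every input of the quotient is implied by an input with a target of this form. For finite holding systems, $\approx$ is computable in time $O(nm^2)$, and at most $2m$ inputs of the quotient imply all the others.
\end{proposition}

For the robot, it is thus enough to test those sets of classes that are met by a single translate of the disturbance set.

\subsection{Co-safe specifications}

A finite label sequence is \emph{good} for a formula if all its infinite extensions satisfy the formula. The formula is \emph{co-safe} if every sequence satisfying it has a good prefix \citep{KV01}. A typical example is the task of visiting several regions in order while avoiding others until the task is complete.

\begin{definition}\label{def:untilquotient}
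Refine the partition by labels using only splitters of the form $P\until T$, until none is left. The states of the \emph{until quotient}~$G_{\mathsf U}$ are the resulting classes, which inherit their labels and are initial if they contain an initial state. For each $s\in P$ and $\sigma\in\Sigma(s)$ with $\Post(s,\sigma)\cap P=\emptyset$, the class~$P$ has an input whose outcomes are the classes meeting $\Post(s,\sigma)$. A class without any such input is given a selfloop.
\end{definition}

\begin{theorem}\label{thm:cosafe}
The system~$G_{\mathsf U}$ is computable in time $O(nm^2)$. It has no more states than $G/{\approx}$ and no more transitions than~$G$. A co-safe \LTLnn\ formula is enforceable from a state of~$G$ if and only if it is enforceable from the class of that state in~$G_{\mathsf U}$.
\end{theorem}

\section{Conclusions}\label{sec:conclusions}

On finite systems, robust stutter bisimilarity is coNP-complete, its state-minimal abstractions can be exponentially large, and minimising transitions is \SigmaTwo-complete. All three effects arise because a controller that may have to stay in a class forever needs an acceptable input at every state to which it can be driven. The relation is computable in polynomial time if the number of inputs is fixed or the system is holding, and for co-safe specifications the until quotient can be used instead.

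For fixed $k\geq2$, the best exponent of~$m$ in the running time is at most $k+2$ and, under SETH, at least~$k$. Its exact value remains open.

\appendix

\section{Correctness of the splitter search}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Consider the map in Theorem~\ref{thm:known}(i). Clearly $P\cap\Pre(T)\subseteq\EU(P,T)$. If $P\cap\Pre(T)=\emptyset$, then $T$ is a fixpoint, so $\EU(P,T)=\emptyset$. This shows~(i). Every fixpoint is contained in $P\cup T$, and $P\cup T$ is itself a fixpoint exactly if $P\subseteq\Pre(P\cup T)$. This shows~(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
Both $\EU(P,T)$ and $\EW(P,T)$ are monotone in~$T$.

Let $P\until T$ be a splitter. By Lemma~\ref{lem:local}(i), there are $s\in P$ and $\sigma\in\Sigma(s)$ with $\Post(s,\sigma)\subseteq T$. As $T$ is a superblock, it contains $T'=[\Post(s,\sigma)]$. Then $s\in\EU(P,T')\subseteq\EU(P,T)\neq P$, so the candidate $P\until T'$ is a splitter.

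Let $P\wuntil T$ be a splitter. By Lemma~\ref{lem:local}(ii), there is $s\in P$ such that every $\sigma\in\Sigma(s)$ has an outcome $t_\sigma\notin P\cup T$. Let $T'$ be the target of the corresponding candidate. The classes of the~$t_\sigma$ are disjoint from the superblock~$T$, so $T\subseteq T'$ and $\EW(P,T')\supseteq\EW(P,T)\neq\emptyset$. Also $s\notin\Pre(P\cup T')$, so $\EW(P,T')\neq P$ by Lemma~\ref{lem:local}(ii). Thus $P\wuntil T'$ is a splitter.

Refinement by candidates therefore stops only at a robust stutter bisimulation. This relation contains~$\approx$ by Theorem~\ref{thm:known}(ii), and so equals~$\approx$. There are at most $n$ rounds, each of which builds and tests at most $m+\tau$ candidates in time $O(m)$ apiece.
\end{proof}

\section{Proofs for ring systems}

\begin{lemma}\label{lem:ring}
Let a system contain $\Ring(\FF_1,\dots,\FF_r;\BB)$, with exit function~$f$ and with no additional transitions from its ring states. Let $P$ be a set of states that contains all these ring states and none of the exits. Let $T'$ be disjoint from~$P$, and let $T=T'\cap X$. Then $c_j\in\EU(P,T')$ if and only if $\BB(T)$ is true, and $c_j\in\EW(P,T')$ if and only if $f(T)$ is true.
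\end{lemma}

\begin{proof}
If $\BB(T)$ is true, then some input leads from~$c_j$ into~$T'$, which enforces both formulas. So assume that $\BB(T)$ is false. Each input from~$\BB$ then has an outcome outside $P\cup T'$, so a controller enforcing either formula never uses such an input. It therefore permits the sequence that goes around the ring forever, and $P\until T'$ is not enforceable. This sequence visits every~$c_i$. To enforce $P\wuntil T'$, the controller must select at~$c_i$ some $D\in\FF_i$ with $D\subseteq T$, so all $\FF_i(T)$ must be true. Conversely, if they are all true, such selections enforce $P\wuntil T'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ring}]
Let $P$ be the set of all ring states. A sequence starting in a ring visits only that ring and its exits. On such sequences, the formula in~(i) is equivalent to $P\wuntil T$, so (i) follows from Lemma~\ref{lem:ring}.

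The relation in~(ii) preserves labels. A superblock contains all or none of the copies of an exit, so by Lemma~\ref{lem:ring} there is no splitter from~$P$. From a class of exits, every weak until formula is enforceable and no strong until formula is. The remaining classes are singletons and cannot be split.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:normal}]
Consider~$\approx$ on the disjoint union of $G$ and~$H$. By Proposition~\ref{prop:ring}(ii), the ring states of~$G$ lie in one class~$P$. Because of their labels, the exits lie in pairwise distinct classes other than~$P$. Let $Z$ be the set of states of~$H$ in~$P$. It is nonempty, as $c_1$ is bisimilar to an initial state of~$H$. Since $\approx$ has no splitter, Lemma~\ref{lem:ring} gives, for all $T\subseteq X$,
\begin{equation}\label{eq:allornone}
\EW(P,[T])=\begin{cases}P&\text{if $f(T)$ is true},\\ \emptyset&\text{otherwise}.\end{cases}
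\end{equation}

For $s\in Z$, define a family~$\GG_s$ as follows. Each $\sigma\in\Sigma(s)$ with $\Post(s,\sigma)\subseteq P\cup[X]$ contributes the set of those $x\in X$ whose class meets $\Post(s,\sigma)$. Then $\GG_s(T)$ is true exactly if $s\in\Pre(P\cup[T])$.

If $f(T)$ is true, then all $\GG_s(T)$ are true by~\eqref{eq:allornone} and Lemma~\ref{lem:local}(ii). Conversely, let all $\GG_s(T)$ be true. The outcomes at states of~$H$ lie in~$H$, so $Z\subseteq\Pre(Z\cup[T])$. Then $\emptyset\neq Z\subseteq\EW(P,[T])$ by~\eqref{eq:coind}, and $f(T)$ is true by~\eqref{eq:allornone}. Thus $f=\bigwedge_{s\in Z}\GG_s$. Let $q=|Z|$.

Distinct members $D$ of~$\GG_s$ come from distinct inputs of~$s$, each with at least $|D|$ outcomes. As $f$ depends on every $x\in X$, each~$x$ occurs in some~$\GG_s$, so $H$ has a state in the class of~$x$. These $|X|$ states lie outside~$Z$, and each has at least one transition. Claims (i)--(iii) follow.
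\end{proof}

\section{Lower bounds for the Equivalence Problem}

Given $\FF_1,\dots,\FF_r$ and~$\BB$, call $T\subseteq X$ a \emph{witness} if all $\FF_j(T)$ are true and $\BB(T)$ is false. Consider the two pairs of ring systems
\begin{align}
&\Ring(\FF_1,\dots,\FF_r;\BB)&&\text{and}&&\Ring(\emptyset;\BB),\label{eq:pair1}\\
&\Ring(\FF_1,\dots,\FF_r;\emptyset)&&\text{and}&&\Ring(\FF_1,\dots,\FF_r,\BB;\emptyset),\label{eq:pair2}
\end{align}
where \eqref{eq:pair2} requires nonempty families. In each pair, the exit functions differ precisely at the witnesses. By Proposition~\ref{prop:ring} and Theorem~\ref{thm:known}(iii), the two initial states are bisimilar if and only if there is no witness.

\begin{proof}[Proof of Theorem~\ref{thm:conp}]
By Theorem~\ref{thm:known}(ii), $s\not\approx t$ holds if and only if some sequence of fewer than $n$ refinements, starting from the partition by labels, separates $s$ from~$t$. The splitters can be guessed and verified in polynomial time. Likewise, a splitter or a pair of differently labelled related states certifies that a given relation is not a robust stutter bisimulation. So both problems in~(i) are in coNP.

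For hardness, let $\phi$ be a CNF formula. The system~$G_\phi$ has the form~\eqref{eq:pair1}, has $d=2$, and is constructible in polynomial time. A witness is a set of literals that meets every clause and contains no complementary pair, so one exists exactly if $\phi$ is satisfiable.

If $\phi$ is unsatisfiable, then the partition by labels is a robust stutter bisimulation by Proposition~\ref{prop:ring}(ii). Hence $c_1\approx z$ and $c_1\sim z$. If $T$ is a witness, then $a\wuntil\bigvee_{x\in T}x$ is enforceable from~$c_1$ and not from~$z$. Hence $c_1\not\sim z$ and $c_1\not\approx z$, and the partition by labels is not a robust stutter bisimulation.
\end{proof}

\begin{remark}
Part~(i) holds with a single proposition~$a$. Take a chain of states $e_j\to e_{j-1}$ ending in a selfloop at~$e_1$, with $a$ true at even positions, and use $e_{2i-1}$ as the $i$-th exit. The proof of Lemma~\ref{lem:ring} is unaffected, so the ring states can still be merged if there is no witness. Given a witness~$T$, the states $c_1$ and~$z$ are distinguished by the \LTLnn\ formula stating that $a$ either never changes its value, or does so exactly $2i-1$ times for some~$i$ such that the $i$-th exit is in~$T$.
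\end{remark}

The next proof uses three known ways of grouping variables: coding assignments by subsets of half size \citep{Cyg16}, changing the base \citep{LMS18}, and listing the assignments of $k$ groups \citep{PW10}.

\begin{proof}[Proof of Theorem~\ref{thm:seth}]
Fix~$K$, and let $\phi$ have $\nu$ variables and distinct nonempty clauses of at most $K$ literals, of which there are $\nu^{O(1)}$. In each case, an algorithm with the stated running time is shown to decide satisfiability in time $\gamma^\nu\nu^{O(1)}$, with $\gamma<2$ independent of~$K$.

(i) Let the running time be $O((2-\varepsilon)^nm^c)$ with $c\geq1$. Choose a constant $q\geq K$ such that $(2-\varepsilon)2^{cK/q}\leq2-\varepsilon/2$, and divide the variables into $q$ groups of size at most $\lceil\nu/q\rceil$. Let $h\geq1$ be least with $\binom{2h}{h}\geq2^{\lceil\nu/q\rceil}$. As $\binom{2h}{h}\geq4^h/(2h+1)$, it holds that $2h=\nu/q+O(\log\nu)$. Give the $i$-th group its own set~$X_i$ of $2h$ exits, and code its assignments injectively by $h$-element subsets of~$X_i$.

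For each set~$I$ of $K$ groups, take the assignments to these groups that satisfy all clauses whose variables lie in them. Each such assignment contributes the union of its $K$ codes to a family~$\FF_I$. Let $\BB$ consist of all $(h+1)$-element subsets of the individual sets~$X_i$.

The union of the codes of a satisfying assignment is a witness. Conversely, a witness~$T$ has at most $h$ elements in each~$X_i$, and it contains a code for each group because all $\FF_I(T)$ are true. So it contains exactly one code for each group. The assignment so determined satisfies every clause, because the variables of a clause lie within some~$I$.

The system~\eqref{eq:pair1} with shared exits has $n=2hq+\binom{q}{K}+1=\nu+O(\log\nu)$ states. It has at most $2^{K\nu/q}\nu^{O(1)}$ transitions and is constructible within a bound of the same form. The total time is $(2-\varepsilon/2)^\nu\nu^{O(1)}$.

(ii) Choose an integer~$t$ such that $e=\lfloor t\log_2d\rfloor$ satisfies $\gamma=(d-\varepsilon)^{t/e}<2$. This is possible because $t/e$ tends to $1/\log_2d$. Divide the variables into $\lceil\nu/e\rceil$ groups of size at most~$e$. Represent each group by $t$ new variables with values in $\{1,\dots,d\}$, using a surjection from their joint values onto the assignments of the group. Each clause then becomes at most $d^{Kt}$ constraints, each of which forbids one combination of values of at most $Kt$ new variables.

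Let the exits be the pairs $(u,i)$ of a new variable and a value. For each~$u$, the set of all $d$ pairs $(u,i)$ is a member of~$\BB$. A constraint that forbids $u_1=i_1,\dots,u_p=i_p$ gives the family $\{\{(u_1,i_1)\},\dots,\{(u_p,i_p)\}\}$. The pairs not used by a solution of the constraints form a witness. Conversely, a witness~$T$ omits some pair for each variable. Assigning omitted values violates no constraint, because $T$ contains a pair of each forbidden combination.

The system~\eqref{eq:pair1} has polynomial size, at most $d$ outcomes per input, and $k\leq t\lceil\nu/e\rceil+Kt$. The total time is $\gamma^\nu\nu^{O(1)}$.

(iii) Divide the variables into $k$ groups of size at most $\lceil\nu/k\rceil$. Let $X_i$ be the set of assignments to the $i$-th group, let $X$ be the disjoint union of the~$X_i$, and let $\BB=\{X_1,\dots,X_k\}$. For the $j$-th clause, let $\FF_j=\{D_{j1},\dots,D_{jk}\}$, where $D_{ji}$ is the set of assignments in~$X_i$ that make no literal of the clause true.

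If $(\alpha_1,\dots,\alpha_k)$ satisfies~$\phi$, then $X\setminus\{\alpha_1,\dots,\alpha_k\}$ is a witness. Conversely, a witness~$T$ omits some $\alpha_i\in X_i$ for each~$i$. For every~$j$ there is an~$i$ with $D_{ji}\subseteq T$, so $\alpha_i\notin D_{ji}$ satisfies the $j$-th clause.

The system~\eqref{eq:pair2} has at most $k$ inputs per state and at most $2^{\nu/k}\nu^{O(1)}$ transitions. The total time is $2^{(1-\varepsilon/k)\nu}\nu^{O(1)}$.
\end{proof}

\section{Lower bounds for the size of abstractions}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Let $X$ be the disjoint union of sets $X_1,\dots,X_r$ of size~$2h$, let $\FF_j$ consist of the $h$-element subsets of~$X_j$, and let $G=\Ring(\FF_1,\dots,\FF_r;\emptyset)$. Then $n=(2h+1)r$, $k=\binom{2h}{h}$, and $d=h+1$. The exit function~$f$ depends on every exit and has $\binom{2h}{h}^r$ minimal true sets.

(i) The quotient has $|X|+1$ states. By Proposition~\ref{prop:normal}(i) this is the least possible number, and for every $H\approx G$ attaining it, $f$ is given by a single family~$\GG_1$. This family must contain every minimal true set of~$f$. By Proposition~\ref{prop:normal}(ii), some state of~$H$ has at least $\binom{2h}{h}^r$ inputs. As $\binom{2h}{h}^{1/(2h+1)}$ tends to~$2$, this is at least $(2-\varepsilon)^n$ for a suitable~$h$ depending only on~$\varepsilon$.

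(ii) Let $h=1$, and let $H\approx G$ have at most $2r+q$ states. By Proposition~\ref{prop:normal}, $f$ is a conjunction of at most $q$ families. For each~$j$, one of them is false at $X\setminus X_j$. So there are a single family~$\GG$ among them and a set~$J$ of at least $\lceil r/q\rceil$ indices such that every $D\in\GG$ meets $X_j$ for all $j\in J$. Such a set~$D$ is contained in at most $2^{r-|J|}$ of the $2^r$ minimal true sets of~$f$. As $\GG$ is true on all of them, $|\GG|\geq2^{|J|}$, and Proposition~\ref{prop:normal}(ii) gives the bound.

To attain it, divide $\FF_1,\dots,\FF_r$ into $q$ nonempty groups of size at most $\lceil r/q\rceil$, and multiply out each group to one family. The resulting ring system has exit function~$f$ and is bisimilar to~$G$ by Proposition~\ref{prop:ring}(ii).
\end{proof}

The next proof uses the following theorem of \citet{Uma01}. Given a DNF formula~$\psi$ and an integer~$\kappa$, it is \SigmaTwo-complete under many-one reductions to decide whether $\psi$ has an equivalent DNF formula with at most $\kappa$ occurrences of literals. Constants are written without literals below.

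\begin{proof}[Proof of Theorem~\ref{thm:min}]
If $B\geq m$, the answer is yes. Otherwise, a system~$H$ with at most $B$ transitions has at most $B$ states and can be guessed. By Theorem~\ref{thm:conp}, $G\approx H$ can then be checked in polynomial time with an NP oracle. So the problem is in~\SigmaTwo.

\emph{Construction.} Let $(\psi,\kappa)$ be given, with variables $v_1,\dots,v_\nu$. It may be assumed that no term of~$\psi$ contains complementary literals, and that $\kappa$ is at most the length of~$\psi$. Terms are viewed as sets of literals, and an assignment is identified with the set of its $\nu$ true literals. Put
\[
\lambda=2\nu+\kappa+4,\qquad \mu=\lambda(2\nu+\kappa+1).
\]
Let $X$ be the disjoint union of a set~$X_\ell$ of size~$\lambda$ for each of the $2\nu$ literals~$\ell$, and two sets $Y_1,Y_2$ of size~$\mu$. For a set~$t$ of literals, let $X_t=\bigcup_{\ell\in t}X_\ell$. Define
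\begin{gather*}
\FF_i=\{X_{v_i},X_{\bar v_i}\},\qquad
\FF_\psi=\{Y_1,Y_2\}\cup\{X_t\mid t\text{ is a term of }\psi\},\\
G^\psi=\Ring(\FF_1,\dots,\FF_\nu,\FF_\psi;\emptyset),\qquad B=|X|+3\mu-1.
\end{gather*}
The pair $(G^\psi,B)$ is constructible in polynomial time.

If all $\FF_i(T)$ are true, then any term~$t$ with $X_t\subseteq T$ extends to an assignment~$\alpha$ with $X_\alpha\subseteq T$. So the exit function~$f$ of~$G^\psi$ is true at~$T$ exactly if
\begin{equation}\label{eq:fpsi}
\text{for some assignment $\alpha$:}\quad X_\alpha\subseteq T\ \text{ and }\ \bigl(Y_1\subseteq T\text{ or }Y_2\subseteq T\text{ or }\alpha\models\psi\bigr).
\end{equation}

\emph{A small DNF gives a small system.} Let $\psi'$ be equivalent to~$\psi$ and have at most $\kappa$ occurrences of literals. After removal of contradictory and repeated terms, it has at most $\kappa+1$ terms. Build $G^{\psi'}$ over the same set~$X$. By~\eqref{eq:fpsi} its exit function is~$f$, so $G^{\psi'}\approx G^\psi$ by Proposition~\ref{prop:ring}(ii). Its number of transitions is at most
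\[
|X|+2\nu(\lambda+1)+2(\mu+1)+\lambda\kappa+\kappa+1
=|X|+2\mu+\lambda(2\nu+\kappa)+\lambda-1=B.
\]

\emph{A small system gives a small DNF.} Let $H\approx G^\psi$ have at most $B$ transitions. If $\psi$ is a tautology there is nothing to show, so fix an assignment~$\alpha$ that falsifies~$\psi$. By~\eqref{eq:fpsi}, $f$ is true at $Y_i\cup X_\alpha$ and becomes false when an element of~$Y_i$ is removed. For every assignment~$\beta$, it is true at $Y_1\cup X_\beta$ and becomes false when an element of~$X_\beta$ is removed. So $f$ depends on every exit. By Proposition~\ref{prop:normal}(iii), $f$ is a conjunction of monotone DNF formulas with at most $3\mu-1$ occurrences of exits in total.

Let $o(x)\geq1$ be the number of occurrences of the exit~$x$. Choose $y_i\in Y_i$ and $x_\ell\in X_\ell$ with the fewest occurrences in their respective sets. Then
\[
\mu\bigl(o(y_1)+o(y_2)\bigr)+\lambda\sum_\ell o(x_\ell)\leq3\mu-1 .
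\]
It follows that $o(y_1)=o(y_2)=1$ and $\lambda\sum_\ell o(x_\ell)<\mu$, and hence
\begin{equation}\label{eq:count}
\sum_\ell o(x_\ell)\leq2\nu+\kappa.
\end{equation}

Set all exits other than the chosen ones to true by deleting them from the terms, and write $\ell$ for~$x_\ell$. The result is a conjunction of monotone DNF formulas in $y_1$, $y_2$, and the $2\nu$ literals, treated as independent variables. It is equivalent to $A\land(y_1\lor y_2\lor\psi)$, where $A=\bigwedge_i(v_i\lor\bar v_i)$.

This conjunction is false at~$\alpha$, so one of its conjuncts is false at~$\alpha$. That conjunct is true at $\alpha\cup\{y_i\}$, so it has a term $\{y_i\}\cup t_i$ with $t_i\subseteq\alpha$, for both $i=1$ and $i=2$. These are the only occurrences of $y_1$ and~$y_2$. Let $g$ be the disjunction of the remaining terms of this conjunct, and let $Q$ be the conjunction of the other conjuncts. Then
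\begin{equation}\label{eq:shape}
Q\land\bigl((y_1\land t_1)\lor(y_2\land t_2)\lor g\bigr)\ \equiv\ A\land(y_1\lor y_2\lor\psi),
\end{equation}
and neither $Q$ nor $g$ contains $y_1$ or~$y_2$.

Let $\beta$ be any assignment. Evaluating~\eqref{eq:shape} at $\beta\cup\{y_1\}$ shows that $Q$ is true at~$\beta$. Evaluating it at~$\beta$ then shows that $g$ and~$\psi$ agree at~$\beta$. So $g$, read as an ordinary DNF formula in $v_1,\dots,v_\nu$, is equivalent to~$\psi$.

By~\eqref{eq:count}, it remains to show that the literals of each variable~$v$ have at least two occurrences outside~$g$. This is clear if both $v$ and~$\bar v$ occur in~$Q$. Otherwise, let $\ell\in\{v,\bar v\}$ be absent from~$Q$, and let $\alpha'=\alpha\setminus\{v,\bar v\}$. As $\alpha'\cup\{\ell\}$ is an assignment, $Q$ is true there, and hence also at~$\alpha'$. But $A$ is false at~$\alpha'$. Evaluating~\eqref{eq:shape} at $\alpha'\cup\{y_i\}$ therefore gives $t_i\not\subseteq\alpha'$. Since $t_i\subseteq\alpha$, a literal of~$v$ occurs in both $t_1$ and~$t_2$. Thus $g$ has at most $\kappa$ occurrences of literals.
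\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $\phi$ be a CNF formula, let $G_\phi$ have $m_\phi$ transitions, and put $M=(m_\phi+1)^{\lceil1/\varepsilon\rceil}$. Obtain $G$ from~$G_\phi$ by adding
\begin{itemize}
\item states $y_1,\dots,y_M$, each labelled by a new proposition of the same name and having only a selfloop;
\item a state~$s^\circ$, which is the only initial state and is labelled by a new proposition~$b$. It has one input with the outcome~$z$, and for each~$i$ an input with the outcomes $c_1$ and~$y_i$.
\end{itemize}
Then $d=2$ and $m=m_\phi+1+3M$, so $M\leq m\leq4M$.

Let $\phi$ be unsatisfiable. Obtain $H$ from~$G$ by deleting the states~$y_i$ and all inputs of~$s^\circ$ except the first. It has $m_\phi+1\leq m^\varepsilon$ transitions. On the disjoint union of $G$ and~$H$, take the relation of Proposition~\ref{prop:ring}(ii) for the four rings, and in addition merge the two initial states. This creates no new superblocks, so only the new class needs to be checked. Every input of the two initial states has an outcome in the class of ring states, and both have an input with no other outcome. Hence a strong or weak until formula from the new class is enforceable from either state exactly if its target contains the class of ring states. So there is no splitter, $H\approx G$, and case~(i) holds.

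Let $\phi$ be satisfiable, with witness~$T$. The formula $\theta=a\land(a\wuntil\bigvee_{x\in T}x)$ is enforceable from~$c_1$ and not from~$z$. Let $\eta_i=y_i\land\bigwedge_{j\neq i}\lnot y_j$. Then $b\wuntil(\theta\lor\eta_i)$ is enforceable on~$G$, using the input with outcomes $c_1$ and~$y_i$. In contrast, $b\wuntil\theta$ is not, because every input of~$s^\circ$ may lead to~$z$ or to some~$y_i$. The two formulas are equivalent on any system in which no state satisfies~$\eta_i$. An exact abstraction must therefore have a state satisfying~$\eta_i$ for each~$i$. These $M\geq m/4$ states are distinct, so case~(ii) holds.

Finally, suppose that a polynomial-time algorithm always returns an exact abstraction with at most $c\,p^c$ states, where $c\geq1$ is a constant and $p$ is the least number of transitions of a bisimilar system. Take $\varepsilon=1/(2c)$. In case~(i) the output has at most $c\sqrt m$ states, which is less than $m/4$ for large~$m$. Counting the states of the output then decides satisfiability.
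\end{proof}

\section{Proofs for the tractable cases}

\begin{proof}[Proof of Proposition~\ref{prop:holding}]
Let $P$ be a class and $T$ a superblock disjoint from~$P$, and let $P\until T$ or $P\wuntil T$ be enforceable from some state of~$P$. It is first shown that the formula with the same operator and some target $T'=[\Post(s,\sigma)]\setminus P\subseteq T$, where $s\in P$, is enforceable from~$s$.

For a strong until, this follows from Lemma~\ref{lem:local}(i). For a weak until, let $s\in\EW(P,T)$. There is $\sigma\in\Sigma(s)$ such that $Y=\Post(s,\sigma)\subseteq P\cup T$. Put $T'=[Y]\setminus P\subseteq T$ and $Z=\{s\}\cup(Y\cap P)$. As the system is holding, $Z\subseteq\Pre(Y)\subseteq\Pre(Z\cup T')$. So $s\in\EW(P,T')$ by~\eqref{eq:coind}.

The formula with target~$T'$ implies the one with target~$T$. If the latter is a splitter, it fails from some state of~$P$, so the former fails there too and is also a splitter. If the relation is~$\approx$, the former is enforceable from all of~$P$ and is an input of the quotient. In a finite system there are at most $2m$ such formulas, and testing them in each of at most $n$ rounds takes time $O(nm^2)$.
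\end{proof}

The final proof adapts the controller construction of \citet{KMMF22}, using good prefixes in place of weak until formulas.

\begin{proof}[Proof of Theorem~\ref{thm:cosafe}]
By Theorem~\ref{thm:algorithm}, only the at most $m$ candidates of the first kind have to be tested in each round, which gives the time bound. The resulting relation contains~$\approx$ by Theorem~\ref{thm:known}(ii), which bounds the number of states. Each class has at most as many outgoing transitions as its states have together, which bounds the number of transitions.

Let $\varphi$ be a co-safe \LTLnn\ formula. Suppose that a nonempty finite label sequence~$u$, followed by infinitely many repetitions of its last label, satisfies~$\varphi$. Then $u$ followed by finitely many such repetitions is good. By stutter invariance, $u$ is good, and so is every finite sequence that differs from~$u$ only by repetitions. Once the labels seen form a good sequence, a controller may continue arbitrarily.

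Let $\tilde C$ enforce~$\varphi$ in~$G_{\mathsf U}$ from the class of~$s$. A controller for~$G$ starting at~$s$ ensures that the sequence of classes visited, without repetitions, is permitted by~$\tilde C$. On entering a class~$P$, it acts as follows. If $P$ has only the selfloop, then $\tilde C$ permits staying in~$P$ forever, so the labels seen are good. Otherwise, $\tilde C$ selects an input whose outcomes form a superblock~$T$ with $P\cap\Pre(T)\neq\emptyset$. As $P\until T$ is not a splitter, $\EU(P,T)=P$. The controller enforces $P\until T$, and the next class entered is an outcome of the selected input. Every resulting infinite sequence has a good prefix or is stutter equivalent to one permitted by~$\tilde C$, and so satisfies~$\varphi$.

Conversely, let $C$ enforce~$\varphi$ in~$G$ from~$s$. A controller for~$G_{\mathsf U}$ maintains a finite state sequence~$\rho$ from~$s$ that is permitted by~$C$ and visits the same classes in the same order as the abstract history. Let $P$ be the current class. If some permitted infinite continuation of~$\rho$ stays in~$P$, then the labels seen are good. Otherwise, let $T$ be the union of the classes into which permitted continuations of~$\rho$ first leave~$P$. The last state of~$\rho$ is in $\EU(P,T)$. By Lemma~\ref{lem:local}(i), $P$ has an input in~$G_{\mathsf U}$ all of whose outcomes are classes contained in~$T$. The controller selects this input, and extends~$\rho$ by a permitted continuation that first leaves~$P$ into the class that results. Again, every resulting infinite sequence has a good prefix or is stutter equivalent to one permitted by~$C$, and so satisfies~$\varphi$.
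\end{proof}

\end{document}
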